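# Load Balancing Without Resampling in the Bulletin Board Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg, Piliouras and Tardos showed that when $n$ players choose among $n$ machines by running Hedge on publicly posted delays, the makespan is within a factor $O(\log n)$ of optimal. Hedge, however, prescribes only a distribution for each round. It does not say how a player's draws in different rounds are related, and against a fixed cost sequence this has no effect on her expected cost. We ask whether it has an effect on a system of learners.

It accounts for the entire logarithmic loss. If players keep their machines almost as long as the Hedge distributions allow, then the makespan is within a *constant* factor of optimal, for the same machines, feedback and learning rates. We determine the tradeoff between makespan and frequency of redrawing up to constant factors. Infrequent switching alone is not enough, since the shrinking dartboard implementation of Hedge still has makespan $\Omega(\log n/\log\log n)$. On identical linear machines, players who toss all their coins before the first round reach an exactly optimal assignment.

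**Keywords:** Online Learning, Load Balancing, Couplings, Price of Anarchy

## 1. INTRODUCTION

Learning dynamics let us predict the performance of selfish agents without assuming that they find an equilibrium. In load balancing the prediction depends heavily on how they learn. With $n$ unit jobs and $n$ identical machines, arbitrary no-regret play can have makespan of order $\sqrt n$, although the optimum is 1 [7]. Kleinberg, Piliouras and Tardos [16] studied the *bulletin board model*, in which the realized delay of each machine is posted after every round. They proved that if all players feed these delays to Hedge [10], then the makespan is $O(\log n)$ times optimal, even on machines with different, nonlinear cost functions.

There seems to be little room for improvement. Players who read the same board compute the same distribution, and $n$ independent draws from any one distribution put $\Omega(\log n/\log\log n)$ jobs on some machine. No choice of learning rate or common update rule avoids this.

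This argument assumes that players draw afresh in every round, which Hedge does not require. Online learning has several ways of following the same distributions with fewer switches [6, 11, 15], and a job that is expensive to migrate would prefer them. For a single learner they are interchangeable as far as expected regret on a fixed cost sequence is concerned. Our question is whether they remain interchangeable in a population:

*Does the makespan of bulletin board Hedge depend on how the players sample from it?*

### Our Results and Techniques.

Our main result concerns the *sticky sampler*. When the Hedge distribution changes from $P$ to $P'$, a player on machine $e$ stays with probability $\min\{1-\theta,P'(e)/P(e)\}$. Otherwise she redraws from the distribution that restores the marginal $P'$. The case $\theta=1$ is the protocol of [16], and $\theta=0$ is the maximal coupling.

Let $\eta$ be the learning rate, in units where one job causes constant delay. In the setting of [16], we prove that after a burn-in the expected makespan in every round is
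$$\Theta(\theta/\eta)\qquad\text{for } 1\le\theta/\eta\le\log n/\log\log n .$$
The upper bound also holds with high probability. Taking $\theta=\eta$ improves the ratio $O(\log n)$ to $O(1)$.

Two standard samplers behave very differently from each other. The shrinking dartboard switches rarely but has makespan $\Omega(\log n/\log\log n)$. The perturbed leader, with noise drawn once, reaches a perfect matching on identical linear machines. It does so even under restricted assignment, where pure Nash equilibria can be a factor $\Omega(\log n/\log\log n)$ from optimal [3].

On a fixed cost sequence, all of these samplers give the same distribution of loads in each round. The differences therefore come entirely from the feedback between loads and costs. This feedback is also the difficulty in the analysis. The players are no longer independent samples from the current distribution, so the drift computation for KL-divergence in [16] does not apply.

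The sticky sampler sends jobs only to machines whose delay is at most slightly above the Hedge-weighted average. We must show that the weights do not concentrate on overloaded machines and pull this average up. We do so with a potential that depends jointly on the weights and the realized loads.

### Prior work.

Chen and Lu [8] extended the approach of [16] to mirror descent in nonatomic games, and to mixed strategies in atomic games with bandit feedback. We know of no earlier constant bound on the realized makespan of bulletin board Hedge. With full information, multiplicative weights converges to pure equilibria in almost all congestion games [17], but it then uses counterfactual delays that the board does not show.

There are also migration protocols designed specifically for balancing load [1, 4, 9]. The threshold in our proof resembles the rule of moving to underloaded machines used in [9]. Here it arises from sampling Hedge, and it depends on the whole history of play.

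The samplers themselves are known, or are small variations on known ones. Maximal couplings are used in [6, 21], the shrinking dartboard is from [11], and perturbations drawn once are used in [15]. Forced redraws were added to the dartboard, for privacy, in [2]. Haeupler and Paramonov [12] study how to maintain random assignments with few redraws under adversarial changes.

One term of our potential is Rosenthal's [20]. We use drift arguments in the style of [13, 14], and the device of Los and Sauerwald [18] of running one potential with two exponents. The perturbed leader proof combines the isolation lemma [19], auction prices [5] and the perceptron argument.

## 2. PRELIMINARIES

Let $E$ be a set of $n$ machines, and let $c_e[t]\ge0$ be the cost of $e$ in round $t$. *Hedge* with learning rate $\eta$ starts from $P(e,1)=1/n$ and sets
$$P(e,t+1)=P(e,t)\exp\big(\eta(z_t-c_e[t])\big),\qquad z_t=-\frac1\eta\log\sum_eP(e,t)\exp(-\eta c_e[t]).$$

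A *sampler* is a randomized online rule that picks a machine in each round, such that for every cost sequence fixed in advance the machine picked in round $t$ has law $P(\cdot,t)$.

All samplers have the same expected regret on such sequences. The regret bound of Hedge for the mixed costs $\sum_eP(e,t)c_e[t]$ holds on every sample path, whatever the sampler. As usual for lazy algorithms, we make no claim about realized regret against an adversary who watches the player's position.

Logarithms are natural. Throughout, $n$ is sufficiently large. Constants never depend on $n$, $t$, $\eta$ or $\theta$.

## 3. SYSTEM ANALYSIS

Sections 3.1 and 3.2 define the game and the samplers. Section 3.3 proves the upper bound for the sticky sampler. Section 3.4 gives the lower bounds and treats the perturbed leader. Three technical lemmas are deferred to Section 3.5.

### 3.1 The game and the social cost

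There are $n$ players. In round $t$ each picks a machine, $L_e(t)$ is the number who pick $e$, and the board shows $c_e[t]=c_e(L_e(t))$. We assume that for a constant $B\ge1$,
$$c_e(0)=0,\qquad 1\le c_e(\ell+1)-c_e(\ell)\le B,\qquad 0<\eta\le n^{-4}.$$
The social cost is the makespan $M(t)=\max_ec_e[t]$. Its optimal value lies in $[1,B]$.

This includes the setting of [16]. There, jobs have weight $1/n$, slopes lie between two positive constants, and the learning rate is at most $n^{-3}$. Multiplying costs by $n$ over the lower bound on the slopes, and dividing the learning rate by the same factor, gives our normalization. We need neither convexity nor smoothness.

### 3.2 The samplers

All players compute $P$ from the board and use the same sampler, with independent private coins. Primes denote values in the next round. We compare four rules.

* **Independent.** Draw afresh from $P'$.
* **Sticky**, with parameter $\theta$. Stay on $e$ with probability $\min\{1-\theta,P'(e)/P(e)\}$. Otherwise redraw, with probabilities proportional to $(P'-(1-\theta)P)^+$.
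* **Dartboard.** Stay on $e$ with probability $\exp(-\eta c_e[t])$. Otherwise redraw from $P'$.
* **Frozen.** Before play, draw independent standard Gumbel variables $G_e$. In round $t$, pick the machine maximizing $G_e+\log P(e,t)$.

The first three start from a uniform draw. A redraw may return the current machine, and we still count it as an arrival there. None of the rules requires knowledge of the loads or the cost functions.

**Proposition 3.1.** *All four rules are samplers.*

*Proof.* Fix the costs, and suppose the current machine has law $P$. Under the sticky rule the mass staying on $e$ is $\min\{(1-\theta)P(e),P'(e)\}$. Under the dartboard rule it is $\exp(-\eta z_t)P'(e)$. Both are at most $P'(e)$, and in both cases the redraw is proportional to the shortfall. For the frozen rule, use the standard identity
$$\Pr\big(e\text{ maximizes }G_e+b_e\big)=\exp(b_e)\Big/\sum_{e'}\exp(b_{e'}).\tag{1}$$
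The independent rule is a sampler by definition. □

### 3.3 Main theorems

In this section all players use the sticky sampler with $\theta=h\eta$, where $1\le h\le\log n$.

**Theorem 3.2.** *For every integer $k\ge1$ there is a constant $C=C(B,k)$ such that for all $t\ge C\log^2n/\theta$,*
$$\Pr\big(M(t)\le Ch\big)\ge1-n^{-k}.$$

Since $M(t)\le Bn$ always, the theorem also bounds the expectation. Theorem 3.7 below gives the matching lower bound, so we obtain:

**Corollary 3.3.** *If $1\le h\le\log n/\log\log n$, then $\mathbf E\,M(t)=\Theta(h)$ for all $t\ge C\log^2n/\theta$.*

Any fixed $h\in(0,1)$ also gives constant makespan. Dividing the costs by $h$ and multiplying $\eta$ by $h$ reduces it to the case $h=1$.

Theorem 3.2 rests on the fact that the Hedge distribution stays spread out.

**Theorem 3.4.** *For every $k\ge1$ there is a constant $\delta>0$ such that for all $t$, with probability at least $1-n^{-k}$, at least $3n/4$ machines have $P(e,t)\ge\delta/n$.*

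We first describe one step of the process. We drop $t$, write $c_e$ for the posted delay, and condition all expectations on the current state. We have $0\le c_e,z\le Bn$. Jensen's inequality and $-\log x\ge1-x$ give
$$\tfrac12\sum_eP(e)c_e\le z\le\sum_eP(e)c_e.\tag{2}$$

Over $\lfloor1/(\eta Bn)\rfloor$ rounds, each $P(e)$ changes by a factor less than 3. To control $P$ on an interval it therefore suffices to control it at rounds spaced this far apart, which we call *checkpoints*.

Define $v_e$ by $P'(e)=(1+\eta v_e)P(e)$. Then $z-c_e\le v_e\le z-c_e+1$. Put
$$g_e=\max\{h,-v_e\},\qquad f_e=(h+v_e)^+=g_e+v_e,\qquad F=\sum_eP(e)f_e.$$
Since $\sum_eP(e)v_e=0$, we have $F\ge h$. A player on $e$ redraws with probability $\eta g_e$, and a redraw lands on $e'$ with probability $r_{e'}=P(e')f_{e'}/F$. The bounds on $v_e$ give
$$r_e>0\ \Rightarrow\ c_e\le z+2h,\qquad g_e>h\ \Rightarrow\ c_e\ge z+g_e,\qquad c_e\le z+2g_e.\tag{3}$$

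Let $R=\sum_eL_eg_e$ and $Q=\sum_eL_eg_e^2$. Then $R\le Bn^2$, $hR\le Q$ and $R^2\le nQ$. The number $N$ of redraws is a sum of independent indicators with total mean $\eta R\le B/n^2$, so
$$\mathbf EN^2\le2\eta R,\qquad \Pr(N\ge j)\le(\eta R)^j/j!.\tag{4}$$

Write $\lambda_e=nP(e)$. For a constant $0<\alpha\le\alpha_0:=1/(8B)$, define
$$\Psi=\sum_e\lambda_e^{-\alpha}\Big(1+\frac{L_e}h\Big),\qquad\Phi=\sum_e\sum_{j=1}^{L_e}c_e(j),\qquad K=\sum_e\log\frac1{\lambda_e}.$$
Our potential is
$$V=\Psi+8\Phi/h^2+10K.$$
By Jensen's inequality, $K\ge0$ and $V\ge n$.

The term $\Psi$ penalizes machines of small weight. Such a machine gains weight if it is empty and sheds jobs if it is not. Arrivals increase $\Psi$, and we pay for them with Rosenthal's potential $\Phi$. What remains is linear in $z$, and we pay for it with $K$.

To state the drift, let
$$X=\sum_e\lambda_e^{-\alpha},\qquad Y=\frac1h\sum_e\lambda_e^{-\alpha}L_eg_e,\qquad A=\sum_{e,e'}L_eg_er_{e'}(c_e-c_{e'})^+,$$
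$$D=\frac{\alpha zX}2+\frac Y2+\frac{Q+A}{h^2}+nz.$$
Note that $D\ge Q/h^2\ge n$. We write $\Delta$ for the change in one round.

**Lemma 3.5.** *In every state, $\mathbf E\,\Delta V\le\eta(C_0n-D)$, where $C_0=404B^2$.*

*Proof.* We begin with $\Psi$. For $|x|\le1/2$ we have $\exp(x)\le1+x+|x|/2$. Since $c_e\le BL_e$ and $g_e\ge h$,
$$(\lambda_e'/\lambda_e)^{-\alpha}=\exp(\alpha\eta(c_e-z))\le1+\alpha\eta\Big(\frac{3c_e}2-\frac z2\Big)\le1+\eta\Big(\frac{L_eg_e}{4h}-\frac{\alpha z}2\Big).$$
This ratio is also at most 2. Next, $\mathbf EL_e'=L_e(1-\eta g_e)+\eta Rr_e$. Because $\lambda_e'/\lambda_e\ge1-\eta g_e$,
$$(\lambda_e'/\lambda_e)^{-\alpha}(1-\eta g_e)\le(1-\eta g_e)^{1-\alpha}\le1-\tfrac34\eta g_e.$$
The current state determines $\lambda'$, so these bounds give
$$\mathbf E\,\Delta\Psi/\eta\le-\frac{\alpha zX}2-\frac Y2+\frac{2R}h\sum_er_e\lambda_e^{-\alpha}.\tag{5}$$
Since $f_e\le z+2h$, we have $\sum_er_e/\lambda_e=\sum_ef_e/(nF)\le z+2$. Jensen's inequality now yields
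$$\frac{2R}h\sum_er_e\lambda_e^{-\alpha}\le\frac{2R}h\sqrt{z+2}\le\frac Q{h^2}+n(z+2).\tag{6}$$

We turn to $\Phi$. The bounds on the increments of $c_e$ give
$$0\le\Delta\Phi-\sum_ec_e\Delta L_e\le B\sum_e(\Delta L_e)^2\le2BN^2.\tag{7}$$
Applying (3) separately to machines with $g_e=h$ and with $g_e>h$, we get
$$\sum_{e,e'}L_eg_er_{e'}(c_{e'}-c_e)^+\le nhz+2hR,\qquad A\ge Q-2hR.\tag{8}$$
By (4), (7) and (8),
$$\begin{aligned}\mathbf E\,\Delta\Phi/\eta&\le nhz+2hR-A+4BR\\&\le nhz+7BhR-A/2-Q/2\\&\le nhz+49B^2h^2n-A/2-Q/4.\end{aligned}\tag{9}$$
The last step uses $7Bhg_e\le g_e^2/4+49B^2h^2$.

Finally,
$$\Delta K/\eta=\sum_e(c_e-z)\le n(B-z).\tag{10}$$
Substitute (6) into (5), then add $8/h^2$ times (9) and 10 times (10). □

The quantity $D$ could fail to control $V$ if $z$ were tiny, because empty machines would then regain weight slowly. But $z$ is tiny only when most jobs sit on machines of small weight, and then $Y$ is large.

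**Lemma 3.6.** *In every state, $V/n=O\big((D/n)^{1+1/\alpha}\big)$, with a constant depending on $\alpha$.*

*Proof.* We have $\Psi\le X+Y$ and $K\le X/\alpha$. By (3), $\Phi\le\sum_eL_ec_e\le nz+2Q$. Hence $V=O(X+D)$.

Jensen's inequality with weights $L_e/n$, followed by $L_e\le c_e$ and (2), gives
$$\frac{2D}n\ge\frac Yn\ge\sum_e\frac{L_e}n\lambda_e^{-\alpha}\ge\Big(\sum_eP(e)L_e\Big)^{-\alpha}\ge(2z)^{-\alpha}.$$
So $1/z\le2(2D/n)^{1/\alpha}$, and $X\le2D/(\alpha z)=O\big(D(D/n)^{1/\alpha}\big)$. Since $D\ge n$, the lemma follows. □

**Proof of Theorem 3.4.** Let $s_0=\max\{1,t-\lceil n^2/\eta\rceil\}$. We use $V$ twice, with different exponents.

First take $\alpha=\alpha_0$. By Lemmas 3.5 and 3.6, the process $W=V/n$ satisfies the drift condition of Lemma 3.9 with $\beta=\alpha_0/(1+\alpha_0)$. Its initial mean is $O(1)$, because $\mathbf E\sum_eL_e(1)^2\le2n$. Hence $\Pr(W_s\ge x)=O(x^{-\beta})$ for every round $s$.

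Take $x=n^{(k+5)/\beta}$ and a union bound over the $O(n^3)$ checkpoints of $[s_0,t]$. Since $\lambda_e^{-\alpha_0}\le nW$, there is a constant $b$ such that, with probability at least $1-n^{-k-1}$, every $\lambda_e$ is at least $n^{-b}$ throughout $[s_0,t]$.

Now take $\alpha=\min\{\alpha_0,1/(2b)\}$. Call a state *tame* if $\lambda_e^{-\alpha}\le\sqrt n$ for all $e$. Let $\mathcal E_s$ be the event that the states in rounds $s_0,\dots,s$ are tame and, if $s_0=1$, that $\sum_eL_e(1)^2\le3n$.

The last condition fails with probability $n^{-\omega(1)}$. Indeed, some initial load exceeds $\log n$ only with probability $n^{-\omega(1)}$, and McDiarmid's inequality applies to $\sum_e\min\{L_e(1),\log n\}^2$, which has differences $O(\log n)$. Thus $\Pr(\mathcal E_t)\ge1-2n^{-k-1}$.

Let $m_s=\mathbf E[\exp(\xi\sqrt{V_s})\mathbf 1_{\mathcal E_s}]$, with $\xi$ from Lemma 3.10. That lemma gives
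$$m_{s+1}\le(1-a\eta)m_s+\eta\exp(C_1\sqrt n).$$
If $s_0=1$, then $m_{s_0}\le\exp(O(\sqrt n))$. Otherwise $t-s_0\ge n^2/\eta$, and $m_{s_0}\le\exp(O(n))$ because $V=O(n^2)$ in tame states. In both cases $m_t\le\exp(O(\sqrt n))$.

By Markov's inequality there is a constant $C_2$ such that $V_t\le C_2n$ with probability at least $1-n^{-k}$. On this event at most $n/4$ machines have $\lambda_e^{-\alpha}>4C_2$. Take $\delta=(4C_2)^{-1/\alpha}$. □

**Proof of Theorem 3.2.** Apply Theorem 3.4 with exponent $k+3$, and let $\delta$ be one third of the constant it provides. Consider the last $\lceil(8/\delta)\log(Bn)\rceil$ phases before round $t$, each consisting of $\lceil(k+3)\log n/\theta\rceil$ steps. With probability at least $1-n^{-k}$, the following hold throughout these phases.

1. At least $3n/4$ machines have $P(e)\ge\delta/n$. This is a union bound over $O(n\log^2n)$ checkpoints.
2. At most $k+2$ players redraw in any step. By (4), a step violates this with probability at most $\eta Bn^2(B/n^2)^{k+2}$, and there are $O(\log^2n/\eta)$ steps.
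3. Every player redraws in every phase. This holds because her conditional probability of redrawing is always at least $\theta$.

Let $M^*=8(2h+(k+3)B)/\delta$. Suppose the current makespan is at most $M$, where $M\ge M^*$. At least $n/2$ machines have load at most 1. By item 1 they carry $P$-mass at least $\delta/4$, so (2) gives $z\le(1-\delta/4)M+B$. By (3) and item 2, any machine with an arrival in this step has new delay at most
$$z+2h+(k+2)B\le(1-\delta/8)M.$$
The delays of the other machines do not increase.

Consequently, if the bound $M$ holds at the start of a phase, it holds throughout the phase. By item 3, each machine that is occupied at the end of the phase had an arrival during it. Its delay has not increased since its last arrival. The phase therefore ends with makespan at most $(1-\delta/8)M$.

The first phase starts with makespan at most $Bn$, so $M(t)\le M^*=O(h)$. □

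### 3.4 Lower bounds and the frozen sampler

Let $H_0=\lfloor\log n/(10\log\log n)\rfloor$.

**Theorem 3.7.** *Let $t\ge1/\eta$. Under the independent and dartboard samplers, $\mathbf E\,M(t)=\Omega(H_0)$. Under the sticky sampler with $1\le h\le\log n$, $\mathbf E\,M(t)=\Omega(\min\{h,H_0\})$.*

*Proof.* The independent case follows from Lemma 3.11. For the dartboard sampler, put $H=H_0$ and $\tau=\eta BH$. For the sticky sampler, put $H=\min\{H_0,\lfloor h/(2B)\rfloor\}$ and $\tau=\theta$. Since $M(t)\ge1$, we may assume $H\ge2$.

In both cases $\eta BH\le\tau\le\eta B\log n$, and the following hold.

(a) A player on a machine of load $\ell$ redraws with probability at most $\tau\max\{1,\ell/H\}$.

(b) If all loads are below $H$, then each player redraws and lands on $e$ with probability at least $\tau P(e)/\log n$.

Claim (a) follows from $c_e\le B\ell$. In (b), the dartboard probability is at least $(1-\exp(-\eta))P'(e)\ge\eta P(e)/4$. For the sticky sampler all $v_e\ge-h/2$, so $g_e=F=h$ and $f_e\ge h/2$. The probability is then at least $\theta P(e)/2$.

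Let $w=\lfloor1/(8\tau)\rfloor$, and condition on the state in round $s_0=t-w$. We first show that with probability $1-o(1)$ some load is at least $H$ in some round of $[s_0,t]$.

Until that happens, $P(e,s)\ge P(e,s_0)/2$. Give each player, for each step, an independent uniform $u\in[0,1]$ and an independent target drawn from $P(\cdot,s_0)$. By (a) and (b), while all loads are below $H$ we can realize the process so that she moves to her target if $u\le\tau/(2\log n)$, and stays if $u>\tau$.

Mark a player if one of her $w$ values of $u$ is at most $\tau/(2\log n)$ and all the others exceed $\tau$. Players are marked independently, each with probability at least $1/(21\log n)$. By a Chernoff bound and Lemma 3.11, with probability $1-o(1)$ some $H$ marked players have the same target in their respective moving steps. Unless a load has reached $H$ earlier, they share a machine in round $t$.

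Now take the first round of $[s_0,t]$ in which some machine $e$ has load at least $H$, and follow $\min\{L_e,H\}$ from then on. If $L_e=\ell\le2H$, its expected decrease in one step is at most $4\tau H$, by (a). If $\ell>2H$, a decrease requires more than $\ell/2$ redraws from $e$. This has probability at most $2^\ell(\tau n)^{\ell/2}\le(4\tau n)^2\le\tau$, so the same bound holds. The expected load of $e$ in round $t$ is therefore at least $H(1-4\tau w)\ge H/2$. □

For the frozen sampler we allow each player $i$ to be restricted to a set $S_i$ of machines. She runs Hedge on $S_i$, and so picks the $e\in S_i$ maximizing $G_{ie}+\log P(e,t)$.

**Theorem 3.8.** *Suppose that $c_e(\ell)=\ell$ for all $e$, and that the sets $S_i$ admit a perfect matching of players to machines. Under the frozen sampler, with probability at least $1-4/n$, the players reach a perfect matching within $O(n^6\log^2n/\eta)$ rounds and never leave it.*

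*Proof.* Let $\sigma$ be the perfect matching maximizing $\sum_iG_{i\sigma(i)}$. Put $\gamma=2/n^2$ and $\mu=\gamma/n$.

Fix a player $i$ and the noise of all other players. The best matching that assigns $i$ to $e$ has weight $G_{ie}+b_e$, where $b_e\in[-\infty,\infty)$ does not depend on her noise. By (1), the largest of these numbers exceeds all the others by at least $\gamma$ with probability
$$\sum_{e:\,b_e>-\infty}\frac{\exp(b_e-\gamma)}{\exp(b_e-\gamma)+\sum_{e'\ne e}\exp(b_{e'})}\ge\exp(-\gamma)\ge1-\gamma.$$
A union bound shows that with probability at least $1-4/n$, the matching $\sigma$ beats every other perfect matching by at least $\gamma$, and all $|G_{ie}|\le3\log n$. Assume both.

Form a digraph on the machines, with an arc $\sigma(i)\to e$ of length $G_{i\sigma(i)}-G_{ie}-\mu$ for each $e\in S_i\setminus\{\sigma(i)\}$. Rotating $\sigma$ along a simple cycle gives another perfect matching, so the cycle has length at least $\gamma-n\mu=0$. Let $\pi^*_e$ be the least length of a walk starting at $e$, allowing the empty walk. Then $|\pi_e^*|\le7n\log n$, and
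$$G_{i\sigma(i)}-\pi^*_{\sigma(i)}\ge G_{ie}-\pi^*_e+\mu\qquad\text{for }e\in S_i\setminus\{\sigma(i)\}.\tag{11}$$

Put $\pi_e(t)=\eta\sum_{s<t}(L_e(s)-1)$ and $d=\pi-\pi^*$. The machine $e_i$ chosen by player $i$ maximizes $G_{ie}-\pi_e$ over $S_i$. If $e_i\ne\sigma(i)$, then (11) gives $d_{e_i}-d_{\sigma(i)}\le-\mu$. So in a round where $j\ge1$ players deviate from $\sigma$,
$$\langle d,L-\mathbf1\rangle=\sum_i(d_{e_i}-d_{\sigma(i)})\le-j\mu,\qquad\|L-\mathbf1\|_2^2\le j^2+j\le2jn.$$
Since $\eta\le\mu/(2n)$, it follows that
$$\Delta\|d\|_2^2\le-2\eta j\mu+2\eta^2jn\le-\eta\mu.$$
Hence $\sigma$ is played within $1+\|\pi^*\|_2^2/(\eta\mu)=O(n^6\log^2n/\eta)$ rounds. From then on $\pi$ does not change, and neither does the play. □

### 3.5 Technical lemmas

**Lemma 3.9.** *Let $a,\beta,\eta\in(0,1)$. Suppose that a nonnegative process satisfies $\mathbf EW_1\le C$ and*
$$\mathbf E[W_{s+1}\mid\mathcal F_s]\le W_s+\eta(C-aW_s^\beta).$$
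*Then $\Pr(W_t\ge x)\le5Cx^{-\beta}/(a\beta)$ for all $t$ and all $x\ge1$.*

*Proof.* Let $x_0=x$ and $x_{j+1}=x_j+\eta ax_j^\beta$. For $0\le W<x_{j+1}$,
$$W-\eta aW^\beta\le W(1-\eta ax_{j+1}^{\beta-1})\le Wx_j/x_{j+1}.$$
Therefore
$$\mathbf E\big[\min\{1,W_{s+1}/x_j\}\mid\mathcal F_s\big]\le\min\{1,W_s/x_{j+1}\}+\eta C/x_j,$$
the case $W_s\ge x_{j+1}$ being trivial. Iterating backwards from round $t$ gives
$$\Pr(W_t\ge x)\le C/x+C\sum_{j\ge0}\eta/x_j.$$
Since $x_{j+1}\le2x_j$,
$$\sum_{j\ge0}\frac\eta{x_j}=\sum_{j\ge0}\frac{x_{j+1}-x_j}{ax_j^{1+\beta}}\le\frac4a\int_x^\infty\frac{du}{u^{1+\beta}}=\frac{4x^{-\beta}}{a\beta}.\qquad\square$$

**Lemma 3.10.** *In the setting of Section 3.3, there are constants $\xi,a,C_1>0$, depending on $\alpha$ and $B$, such that in every tame state $V=O(n^2)$ and*
$$\mathbf E\exp(\xi\sqrt{V'})\le(1-a\eta)\exp(\xi\sqrt V)+\eta\exp(C_1\sqrt n).$$

*Proof.* In a tame state $\Psi$ and $K$ are $O(n^{3/2})$, and $\Phi\le Bn^2$ always. Thus $U=\sqrt V$ satisfies $\sqrt n\le U=O(n)$, and $D/U=\Omega(1)$. We also have $\lambda_e^{-\alpha}\le U$. Since $L_e^2\le2\Phi$, we have $c_e\le BhU$.

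Split the step into two parts. First replace $P$ by $P'$, keeping the loads. This changes $V$ by $O(\eta nV)$, and so takes $U$ to a value $\tilde U$ with
$$|\tilde U-U|=O(\eta nU)=O(\eta n^2).$$
Then move the players. By (7), this lowers $V$ by at most $O(UN)$ and raises it by at most $O(UN+N^2)$. Hence $|U'-\tilde U|=O(N)$.

We need a finer estimate when $N=1$. A single move from $e$ to $e'$ changes $V$ by at most
$$J_{ee'}=\frac{2(\lambda_e^{-\alpha}+\lambda_{e'}^{-\alpha})}h+\frac{8(|c_e-c_{e'}|+2B)}{h^2}.$$
In this case $|U'-\tilde U|$ is both $O(1)$ and $O(J_{ee'}/U)$, so its square is $O(J_{ee'}/U)$. The move has probability at most $\eta L_eg_er_{e'}$. By (6), (8) and the definition of $D$,
$$\sum_{e,e'}L_eg_er_{e'}J_{ee'}=O(D).$$

Take $\xi$ small enough that $\xi|\Delta U|\le N+1$. Using (4) for the outcomes with $N\ge2$, we get
$$\mathbf E\big[(\Delta U)^2\exp(\xi|\Delta U|)\big]=O\big(\eta^2n^4+\eta D/U+\eta^2R^2\big)=O(\eta D/U).$$
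The last step uses $\eta\le n^{-4}$, $R\le Bn^2$ and $D/U=\Omega(1)$. The implied constant does not depend on $\xi$.

By concavity, $\Delta U\le\Delta V/(2U)$. We also have $\exp(x)\le1+x+x^2\exp(|x|)$. For a small enough constant $\xi$, Lemma 3.5 therefore gives
$$\mathbf E\exp(\xi\Delta U)\le1+\frac{\xi\eta(2C_0n-D)}{4U}.$$
If $D\ge4C_0n$, the right side is at most $1-\xi\eta D/(8U)\le1-a\eta$ for a suitable $a$. Otherwise $U=O(\sqrt n)$ by Lemma 3.6, and the right side is at most $1+O(\eta\sqrt n)$. The term $\eta\exp(C_1\sqrt n)$ covers this case. □

The last lemma is a standard balls-into-bins estimate.

**Lemma 3.11.** *Throw at least $n/(30\log n)$ balls independently into $n$ bins, according to any one distribution. With probability $1-o(1)$, uniformly over the distribution, some bin receives at least $H_0$ balls.*

*Proof.* Let $\nu=1/(120\log n)$. It suffices to throw a Poisson number of balls with mean $2n\nu$, since this number is below $n/(30\log n)$ with probability $1-o(1)$.

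The bin counts are then independent Poisson variables whose means $\nu_e$ satisfy $\sum_e\lfloor\nu_e/\nu\rfloor\ge n$. We can thus split off $n$ independent Poisson variables of mean $\nu$, each counting balls within a single bin. Each is at least $H_0$ with probability at least $(\nu/H_0)^{H_0}/3\ge n^{-0.3}/3$. The probability that none of them is at least $H_0$ is at most $\exp(-n^{0.7}/3)$. □

## 4. SUMMARY

The results of [16] show that the no-regret property does not determine the makespan of a system of learners. We have shown that the learning algorithm, its learning rate and its feedback together do not determine it either. Implementations of Hedge that have the same law in each round on every fixed cost sequence give makespans ranging from optimal to $\Omega(\log n/\log\log n)$. One of them is within a constant factor of optimal on every instance of the model.

Our constants are large, and we have not tried to reduce them. The proof of Theorem 3.2 needs $\theta/\eta$ to be bounded away from zero, so it does not cover the maximal coupling $\theta=0$. That case remains open, as does the behavior of the frozen sampler on machines with different cost functions.
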